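# Exact Recovery of the Size of a Geometric Network and its Communities from a Sublinear Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey of $n$ random vertices of an unknown $N$-vertex network records the edges among them, together with the total degree and community of each. Such data are normally used to approximate $N$. We ask when they determine it exactly. In a stochastic blockmodel with edge probabilities bounded away from $0$ and $1$, this requires $n=(1-o(1))N$. Latent geometry changes the answer. We consider dense geometric blockmodels on a sphere of fixed dimension $m\ge2$, with unknown radii, unknown well-spread position distributions, communities of linear size and a well-conditioned block matrix. Each pair of vertices is re-decided at random with probability $\eta$. Up to logarithmic factors, the minimax sample size for recovering $N$ and every community size exactly is
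$$N\sqrt{\eta}+N^{2m/(2m+1)}.$$
Without noise, about $N^{4/5}$ vertices therefore suffice on the two-dimensional sphere. The estimator is a weighted network scale-up estimator that runs in polynomial time and never sees a latent position. The lower bound holds even when the positions of the sampled vertices are revealed.

## 1 Introduction

A census gives the exact size of a population, and a sample is used when a census is out of reach. The price of sampling is usually taken to be an error that grows as the sampled fraction shrinks. In a network, however, every respondent reports a degree, and that degree counts vertices who were never surveyed. A small sample may count each member of the population many times over. The difficulty is that the multiplicities are unknown. This difficulty appears in several literatures.

**Hidden populations.** The network scale-up method (NSUM) infers sizes from reported numbers of contacts [14]; error bounds for aggregated reports are given in [7]. Chen, Karbasi and Crawford [4] estimate the sizes of a network and its communities from a random induced subgraph with total degrees, under the stochastic blockmodel (SBM). They bound the bias of NSUM from below by roughly $N/n-1$, and they propose a Bayesian alternative, PULSE. Cheng, Eck and Crawford [5] show that in Erdős–Rényi graphs NSUM retains a bias of constant order even when a constant fraction is sampled.

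**Online networks.** Repeated visits to a vertex [13] and edges between sampled vertices [15] yield estimates of $N$ with small relative error.

**Spatial networks.** Ties often depend on physical or social distance. Latent positions on a sphere are used to model scale-up surveys [18], and the geometric blockmodel [8] is the spatial counterpart of the SBM.

**Sensor fields.** Sensors with overlapping ranges count the same target repeatedly. Guo et al. [10] derive a distribution for the total. Baryshnikov and Ghrist [2] obtain the exact total by Euler integration, provided that the sensors resolve the field of counts.

In this paper we keep the data of [4] and show that they can replace a census. Theorem 1 shows that this is impossible in a noisy SBM. Theorem 2 gives an estimator whose error is of order $(N/n)\sqrt\varepsilon$ when the model satisfies a balance condition and each vertex has many near-twins, whose neighborhoods differ from its own on an $\varepsilon$ fraction of the network. For small $\varepsilon$ the error falls below $1/2$ while $n/N$ still tends to zero, and rounding returns the true sizes. Theorems 3 and 4 determine the required sample size, up to logarithmic factors, for a family of models that runs from the geometric blockmodel to the SBM. We know of no earlier result giving exact recovery from these data with $n=o(N)$ in a geometric model. All proofs are in the appendix.

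## 2 Problem Formulation

A *latent position model* consists of disjoint probability spaces $(\Omega_i,\mu_i)$ for $1\le i\le K$, a symmetric measurable function $p:\Omega^2\to[0,1]$ on their union $\Omega$, and positive integers $N_1,\dots,N_K$ with sum $N$. The graph $G=(V,E)$ has $N_i$ vertices of type $i$. A vertex $v$ of type $t(v)$ receives an independent position $x_v\sim\mu_{t(v)}$. Given the positions, distinct vertices $u,v$ are joined independently with probability $p(x_u,x_v)$. We write $A$ for the adjacency matrix and put $\mu=\sum_i(N_i/N)\mu_i$. The SBM is the case in which $p$ depends only on types.

The sample $W\subseteq V$ is a uniformly random set of $n$ vertices, listed in random order and without identifiers. As in [4], the data are
$$\mathbf D=\big(G(W),\ (d(v))_{v\in W},\ (t(v))_{v\in W}\big),$$
where $G(W)$ is the induced subgraph and $d(v)$ is the degree in $G$. The data determine the number $V_i$ of sampled vertices of type $i$. They also determine the *pendant degree* $\tilde d(v)$, the number of neighbors of $v$ outside $W$. The positions, the $\mu_i$ and $p$ are unknown.

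**Problem 1.** How large must $n$ be for $\mathbf D$ to determine $N$ and all the $N_i$ exactly, with probability tending to one?

## 3 A Barrier in the Stochastic Blockmodel

If every edge is noisy, no method improves substantially on a census. This includes NSUM and PULSE.

**Theorem 1 (Proof in Appendix).** *Fix $\gamma\in(0,1/2)$ and suppose that $\gamma\le p\le1-\gamma$. Let $\mathbb P$ be the law of $\mathbf D$, and let $\mathbb P'$ be its law when $N_1$ is increased by one. For any estimator $\hat N$, even one that knows $p$ and the $\mu_i$, the sum*
$$\mathbb P[\hat N\ne N]+\mathbb P'[\hat N\ne N+1]$$
*is at least $1-o(1)$ if $n=o(N)$. It stays bounded away from zero as $N\to\infty$ if $n\le(1-c)N$ for a fixed $c>0$.*

## 4 Main Results

Choose a set $S\subset W$ of *anchors*, and write $a(v)=(A_{sv})_{s\in S}$ for $v\in V$. For any weights $\beta\in\mathbb R^S$, double counting gives
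$$\sum_{s\in S}\beta_s\,\tilde d(s)=\sum_{v\notin W}\langle\beta,a(v)\rangle.\tag{1}$$
The left side is observed. If $\langle\beta,a(v)\rangle$ were the indicator of type $i$, the right side would be $N_i-V_i$. We learn approximately such weights on a second part of the sample and measure what they miss on a third.

> **Algorithm 1: Calibrated scale-up estimator**
>
> **Input:** data $\mathbf D$ and a parameter $\varepsilon>0$.
>
> 1. Put $k=\lfloor n/3\rfloor$ and $\lambda=k\varepsilon$. Let $S$ be the first $k$ sampled vertices, $T$ the next $k$, and $U$ the rest.
> 2. For each type $i$, let $\hat\beta_i$ minimize $\sum_{v\in T}\big(1\{t(v)=i\}-\langle\beta,a(v)\rangle\big)^2+\lambda\|\beta\|^2$.
> 3. Put $R_i(v)=1\{t(v)=i\}-\langle\hat\beta_i,a(v)\rangle$, and let $\bar R_i$ be its average over $U$.
> 4. Put $Y_i=\sum_{s\in S}\hat\beta_{is}\tilde d(s)$ and $\hat M=\sum_iY_i\big/\big(1-\sum_i\bar R_i\big)$, with $\hat M=0$ if the denominator vanishes.
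>
> **Output:** $\hat N_i=V_i+Y_i+\hat M\bar R_i$ for $1\le i\le K$.

The running time is $O(n^3+Kn^2)$. For $K=1$ the output is a scale-up ratio with learned weights,
$$\hat N=n+|U|\,\frac{\sum_s\hat\beta_s\tilde d(s)}{\sum_s\hat\beta_s\,|\{u\in U:A_{su}=1\}|}.$$
The design follows calibration in survey sampling [6] and split-sample control functionals [20]. Here the known totals are the degrees of randomly chosen anchors. We say that the algorithm is *exact* if every $\hat N_i$ rounds to $N_i$, in which case it also gives $N$.

**Definition 1.** A model is *$B$-balanced* if for each $i$ there is a function $w_i$ with $\int w_i^2\,d\mu\le B^2$ and
$$\int w_i(x)p(x,y)\,d\mu(x)=1\{y\in\Omega_i\}\quad\text{for }\mu\text{-almost every }y.$$

Some such condition is needed. An isolated vertex affects no degree, and degrees cannot separate two types with identical connections. The algorithm does not know the $w_i$.

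**Definition 2.** A model has *$(\alpha,\varepsilon)$-twins* if, up to a null set, each $\Omega_i$ splits into finitely many measurable cells $Q$ with $\mu(Q)\ge\alpha$, such that for all $x,x'$ in a common cell,
$$\Delta(x,x'):=\int\Big[p(x,y)\big(1-p(x',y)\big)+p(x',y)\big(1-p(x,y)\big)\Big]d\mu(y)\le\varepsilon.$$

Thus $\Delta(x,x')$ is the chance that a random vertex is adjacent to exactly one of two vertices placed at $x$ and $x'$.

**Theorem 2 (Proof in Appendix).** *There are absolute constants $C_0,C$ with the following property. Let $3\le n\le N$. Suppose that the model is $B$-balanced and has $(\alpha,\varepsilon)$-twins, where $\min\{\alpha,\varepsilon\}\ge C_0\log n/n$. Then Algorithm 1 with parameter $\varepsilon$ satisfies, for all $h>0$,*
$$\Pr\Big[\sum_i|\hat N_i-N_i|\ge h\Big]\le CK^2B^2\varepsilon\left(\frac{N^2}{n^2h^2}+\frac1n\right).$$

Taking $h=1/2$ bounds the probability that the algorithm is not exact.

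### 4.1 Geometric Blockmodel

Let each $\Omega_i$ be a copy of the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$, with geodesic distance $\theta$ and uniform probability measure $\sigma$. For $x\in\Omega_i$ and $y\in\Omega_j$, put
$$p(x,y)=(1-\eta)\,1\{\theta(x,y)<r_{ij}\}+\eta\,q_{ij}.$$
The radii $r_{ij}\ge0$ and the probabilities $q_{ij}\in[0,1]$ are symmetric and unknown. The noise level $\eta\in[0,1]$ may depend on $N$. The case $\eta=0$ is the model of [8], with non-uniform positions allowed, and $\eta=1$ is the SBM. A similar interpolation with one type appears in [16].

The *block matrix* $P$ has entries
$$P_{ij}=(1-\eta)\,\sigma\{y:\theta(x,y)<r_{ij}\}+\eta\,q_{ij},$$
which do not depend on $x$. A *shell of width $s$* is a set $\{y:r\le\theta(x,y)\le r+s\}$.

Fix $m\ge2$ and $\kappa>0$. Let $\mathcal G_N$ be the class of these models with $N$ vertices and noise level $\eta$ that satisfy:

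- **(G1)** $N_i\ge\kappa N$ for every type $i$.
- **(G2)** $\mu_i\ge\kappa\sigma$, and every shell of width $s\ge N^{-1/2}$ has $\mu_i$-mass at most $s/\kappa$.
- **(G3)** Every singular value of $P$ is at least $\kappa$.

For small enough $\kappa$, condition (G2) holds for any densities bounded above and below. It requires no smoothness, and it permits small atoms.

**Theorem 3 (Proof in Appendix).** *There are constants $C_1,C_2$, depending only on $m$ and $\kappa$, with the following property. For $C_2\le n\le N$ and every model in $\mathcal G_N$, Algorithm 1 with $\varepsilon=C_1\big(\eta+(\log n/n)^{1/m}\big)$ satisfies, for all $h>0$,*
$$\Pr\Big[\sum_i|\hat N_i-N_i|\ge h\Big]\le C_2\left(\eta+\Big(\frac{\log n}{n}\Big)^{1/m}\right)\left(\frac{N^2}{n^2h^2}+\frac1n\right).$$

For $n\ge\sqrt N$, the next theorem matches this error up to logarithmic factors, down to the scale of a single vertex.

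**Theorem 4 (Proof in Appendix).** *Fix $m\ge2$ and a sufficiently small $\kappa>0$, depending on $m$. Let $N\to\infty$ with $\sqrt N\le n\le N$, and let $h$ be an integer with*
$$1\le h\le\frac Nn\cdot\frac{\sqrt{\eta+n^{-1/m}}}{(\log n)^{16}}.$$
*There are priors on $\mathcal G_N$ and $\mathcal G_{N+h}$, with the same $\eta$, under which the laws of $\mathbf D$ have total variation distance $o(1)$. Hence every estimator of the total size errs by at least $h/2$ with probability at least $1/2-o(1)$ on some model in $\mathcal G_N\cup\mathcal G_{N+h}$. This remains true if the radii and the positions of the sampled vertices are revealed.*

**Corollary 5 (Proof in Appendix).** *For $m$ and $\kappa$ as in Theorem 4, the following hold as $N\to\infty$.*

1. *If $n\gg N\sqrt\eta+(N^{2m}\log N)^{1/(2m+1)}$, then Algorithm 1, with $\varepsilon$ as in Theorem 3, is exact with probability $1-o(1)$, uniformly over $\mathcal G_N$.*
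2. *If $n\le\big(N\sqrt\eta+N^{2m/(2m+1)}\big)/(\log N)^{17}$, then every estimator gets the total size wrong with probability at least $1/2-o(1)$ on some model in $\mathcal G_N\cup\mathcal G_{N+1}$.*

The hard case of Theorem 4 is $\eta=0$. The degrees are then noiseless integers, so a comparison of means and variances would not exclude an estimator that exploits their arithmetic. We move random numbers of vertices between nearby locations, at a sequence of scales from about $1/n$ to $n^{-1/m}$. Each scale smooths the degree vector enough for the next to be added. The result is close to a discrete Gaussian on $\mathbb Z^n$ that is wide enough to hide $h$ extra vertices. Discrete Gaussians have been used in this spirit in lattice cryptography [1, 22] and in lower bounds for integer sketches [9].

### 4.2 General Noise-Free Models

Exact recovery from a vanishing fraction does not depend on the sphere.

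**Corollary 6 (Proof in Appendix).** *Fix the spaces $(\Omega_i,\mu_i)$ and a $\{0,1\}$-valued $p$ whose neighborhoods $\{y:p(x,y)=1\}$ form a family of finite VC dimension. Let $N\to\infty$ with $N_i\ge\kappa N$, and suppose that the models are $B$-balanced for a fixed $B$. Then for some $n=o(N)$ and a suitable $\varepsilon$, Algorithm 1 is exact with probability $1-o(1)$.*

## 5 Examples

The following comparisons are consequences of the theorems; no simulations are involved.

**Effect of Geometry.** Fix an invertible symmetric $P$ with entries in $(0,1)$, and take communities of linear size. The SBM with block matrix $P$ needs $(1-o(1))N$ sampled vertices. Now take the noise-free geometric blockmodel with the same $P$ and uniform positions. It has the same expected number of edges between any two communities. Yet $N^{4/5}\log N$ sampled vertices suffice for $m=2$, and $N^{6/7}\log N$ suffice for $m=3$.

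**Effect of Noise.** For small $\kappa$, exact recovery over the classes $\mathcal G_N$ is possible with $n=o(N)$ if $\eta\to0$, by Corollary 5. It is impossible for any fixed $\eta>0$, by Theorem 1 with $K=1$, $r_{11}=\pi/2$ and $q_{11}=1/2$.

**Effect of Edge Density.** Theorem 2 also covers sparser graphs. Let $K=1$ and $\eta=0$, and let the position density lie in $[\kappa,1/\kappa]$. Allow the scalar $P\le1/2$ to tend to zero, with $nP\gg\log n$. The weights and cells in the proof of Theorem 3 give $B=O(1/P)$ and $\varepsilon=O\big(P(\log n/(nP))^{1/m}\big)$, because a shell of width $s$ at radius $r\ge s$ has measure $O(r^{m-1}s)$. The probability of not being exact is therefore
$$O\left(\frac{N^2}{n^2P}\Big(\frac{\log n}{nP}\Big)^{1/m}\right).$$
So a vanishing fraction suffices whenever $P\gg(\log N/N)^{1/(m+1)}$. We claim no matching lower bound here.

## 6 Conclusion

An induced subgraph with total degrees can determine the exact sizes of a network and its communities, although almost no vertex is sampled. For dense geometric blockmodels satisfying (G1)–(G3), we found the minimax sample size up to logarithmic factors, at every noise level.

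The results assume a uniform sample, observed types and correctly reported degrees. The algorithm also needs an upper bound $\varepsilon$ on the twin distance. The lower bound is a worst-case statement, and its noise-free instances use two communities and small atoms. We have not shown that the exponent $2m/(2m+1)$ remains optimal for a single community or for bounded densities.

## Appendix

### Table of Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$, $N_i$ | total and type sizes | $n$, $V_i$ | sample and sampled type sizes |
| $\mu_i$, $\mu$ | position laws | $p$ | edge probability function |
| $S$, $T$, $U$ | anchors, fitting set, correction set | $a(v)$ | adjacency of $v$ to the anchors |
| $B$ | bound on balancing weights | $\alpha$, $\varepsilon$ | cell mass, twin distance |
| $m$, $\eta$ | dimension, noise level | $\sigma$, $\theta$ | uniform measure, distance on $\mathbb S^m$ |

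We write $\mathrm{TV}$ for total variation distance and $\mathrm{Aff}(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$ for the Hellinger affinity. The affinity is multiplicative over products, cannot decrease when data are discarded, and satisfies $\mathrm{TV}^2\le1-\mathrm{Aff}^2\le\chi^2$. We also use the bound $\mathbb E[1/(X+1)]\le1/\mathbb EX$ for binomial $X$.

### Proof of Theorem 1

Let $\mathbb P''$ be $\mathbb P'$ conditioned on the extra vertex being unsampled. This event has probability $1-n/(N+1)$, so the sum of the two error probabilities is at least
$$\Big(1-\frac n{N+1}\Big)\big(1-\mathrm{TV}(\mathbb P,\mathbb P'')\big).$$
Data from $\mathbb P''$ are data from $\mathbb P$ with each pendant degree increased by $0$ or $1$, according to the edges of the extra vertex.

Generate each pair between $W$ and the $N-n$ original unsampled vertices in two steps. With probability $2\gamma$, decide it by a fair coin. Otherwise make it an edge with probability $(p-\gamma)/(1-2\gamma)$. The numbers $F_v$ of fair coins at the vertices $v\in W$ are independent $\mathrm{Bin}(N-n,2\gamma)$ variables. Condition on everything except the outcomes of these coins. The pendant degrees are then independent translates of $\mathrm{Bin}(F_v,1/2)$.

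Let $X$ be a $\mathrm{Bin}(F+1,1/2)$ variable divided by $F+1$. The affinity between $\mathrm{Bin}(F,1/2)$ and its translate by one is
$$\mathbb E\sqrt{4X(1-X)}\ge\mathbb E[4X(1-X)]=1-\frac1{F+1}.$$
Multiplying over $v$ and averaging gives, for large $N$,
$$\mathrm{Aff}(\mathbb P,\mathbb P'')\ge\Big(1-\frac1{2\gamma(N-n)}\Big)^n.$$
This tends to one if $n=o(N)$, and it is bounded away from zero if $n\le(1-c)N$. ∎

### Proof of Theorem 2

Fix a type $i$. Write $f(v)=1\{t(v)=i\}$, $w=w_i$ and $R=R_i$. Let $u$ be the first vertex of $U$, and put $T^+=T\cup\{u\}$. The main estimate is
$$\mathbb E\,R(u)^2\le CB^2\varepsilon/k.\tag{2}$$

**Step 1: a good event.** Let $\mathcal E$ be the event that:

1. every cell $Q$ contains at least $k\mu(Q)/2$ anchors;
2. every cell contains at least two members of $T^+$;
3. $\|a(v)-a(v')\|^2\le4k\varepsilon$ whenever $v,v'\in T^+$ lie in the same cell.

The binomial Chernoff bounds apply to these counts. Indeed, after averaging over positions and edges, each exponential moment is the expectation of a product of positive numbers sampled without replacement. This is at most the corresponding expectation with replacement [12, Theorem 4].

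For item 3, first condition on $v$, $v'$ and their positions. A random anchor then distinguishes them with probability at most $\varepsilon N/(N-2)\le2\varepsilon$. There are at most $n$ cells and $n^2$ pairs. Hence $\Pr[\mathcal E^c]\le n^{-7}$ when $C_0$ is large.

**Step 2: good weights exist.** We use stratified random approximation, in the manner of Beck [3] and Makovoz [17]. Condition on the identities and cells of the anchors, and suppose that item 1 holds. The anchor positions are independent, with law $\mu_Q=\mu(\cdot\mid Q)$ in cell $Q$.

In each cell, form $k_Q\ge k\mu(Q)/5$ disjoint ordered pairs $(s,s')$ of anchors. With $\bar w_Q=\int w\,d\mu_Q$, put
$$\beta^*_s=\frac{\mu(Q)}{k_Q}\,w(x_s),\qquad\beta^*_{s'}=\frac{\mu(Q)}{k_Q}\,\big(\bar w_Q-w(x_s)\big).$$
Unpaired anchors get weight zero. Then
$$\mathbb E\|\beta^*\|^2\le\sum_Q\frac{\mu(Q)^2}{k_Q}\cdot2\int w^2d\mu_Q\le\frac{10B^2}k.$$

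Take $v\in T^+$ and condition also on $x_v=y$. The pairs make independent contributions $(\mu(Q)/k_Q)X$ to $\langle\beta^*,a(v)\rangle$, where
$$X=w(x_s)(A_{sv}-A_{s'v})+\bar w_QA_{s'v}.$$
We have $\mathbb EX=\int w(x)p(x,y)\,d\mu_Q(x)$. By balance, the contributions have total mean $f(v)$. Since $A_{sv}$ and $A_{s'v}$ are independent and identically distributed,
$$\operatorname{Var}X\le\mathbb E\big[(2w(x_s)^2+\bar w_Q^2)(A_{sv}-A_{s'v})^2\big].$$

The conditional law of $y$ does not depend on the anchor positions, and it is at most $\frac N{N-k}\mu\le\frac32\mu$. By Definition 2, the average of $\operatorname{Var}X$ over $y$ is therefore at most $\frac92\varepsilon\int w^2d\mu_Q$. Summing over pairs gives
$$\mathbb E\big(f(v)-\langle\beta^*,a(v)\rangle\big)^2\le23B^2\varepsilon/k.$$

Let $e_v$, for $v\in T^+$, be the residuals of the ridge fit on $T^+$ with the same $\lambda$. Their sum of squares is at most the ridge objective at $\beta^*$. Hence
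$$\mathbb E\Big[1_{\mathcal E}\sum_{v\in T^+}e_v^2\Big]\le CB^2\varepsilon.\tag{3}$$

**Step 3: leaving one out.** We use an exchangeability argument for ridge regression; compare [19]. Put $H=\lambda I+\sum_{v\in T}a(v)a(v)^\top$. The Sherman–Morrison formula gives
$$R(u)=\big(1+a(u)^\top H^{-1}a(u)\big)\,e_u.$$
On $\mathcal E$, the vertex $u$ shares a cell with some $v\in T$. Since $H\succeq a(v)a(v)^\top$ and $H\succeq\lambda I$,
$$\|H^{-1/2}a(u)\|\le\|H^{-1/2}a(v)\|+\lambda^{-1/2}\|a(u)-a(v)\|\le3.$$
So $R(u)^2\le100e_u^2$ on $\mathcal E$. The members of $T^+$ are exchangeable, and $\mathcal E$ is symmetric in them. Thus (3) gives $\mathbb E[1_{\mathcal E}R(u)^2]\le CB^2\varepsilon/k$.

Off $\mathcal E$, comparison with $\beta=0$ gives $\lambda\|\hat\beta_i\|^2\le k$. As $\lambda\ge1$, we have $|R(u)|\le1+k\le n$. This case contributes at most $n^{-5}$. Balance forces $B\ge1$, so (2) follows.

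**Step 4: the error.** Put $M=N-n$ and
$$\xi_i=\sum_{v\notin W}R_i(v)-M\bar R_i=\sum_{v\notin S\cup T}R_i(v)-(N-2k)\bar R_i.$$
Given $G$, $S$ and $T$, the set $U$ is a uniform sample of at least $k$ of the remaining $N-2k$ vertices. Hence
$$\mathbb E\xi_i^2\le\frac{N^2}k\,\mathbb ER_i(u)^2,\qquad\mathbb E\bar R_i^2\le\mathbb ER_i(u)^2.\tag{4}$$

By (1), $N_i-V_i=Y_i+M\bar R_i+\xi_i$. Suppose that $\sum_i|\bar R_i|\le1/2$. Summing over $i$ gives
$$M-\hat M=\frac{\sum_j\xi_j}{1-\sum_j\bar R_j},\qquad N_i-\hat N_i=\xi_i+(M-\hat M)\bar R_i.$$
It follows that $\sum_i|\hat N_i-N_i|\le2\sum_i|\xi_i|$. Now apply Markov's inequality to $(\sum_i|\xi_i|)^2$ and to $(\sum_i|\bar R_i|)^2$, using (2) and (4). ∎

### Proof of Theorem 3

By (G1), $K\le1/\kappa$. For $x\in\Omega_j$, define
$$w_i(x)=(P^{-1})_{ij}\,\frac N{N_j}\,\frac{d\sigma}{d\mu_j}(x).$$
Conditions (G1)–(G3) give $|w_i|\le\kappa^{-3}$. For $y\in\Omega_l$,
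$$\int w_i(x)p(x,y)\,d\mu(x)=\sum_j(P^{-1})_{ij}P_{jl}=1\{i=l\}.$$
So the model is $\kappa^{-3}$-balanced.

Take a maximal $s$-separated subset of $\mathbb S^m$, and use its Voronoi cells in each $\Omega_i$. Every cell contains an open cap of radius $s/2$ and has diameter at most $2s$. With $s=C(m,\kappa)(\log n/n)^{1/m}$ and a large enough constant, every cell has $\mu$-mass at least $C_0\log n/n$.

If $x,x'$ share a cell, the indicators $1\{\theta(x,y)<r_{ij}\}$ and $1\{\theta(x',y)<r_{ij}\}$ differ only on a shell of width $4s$. This width is at least $N^{-1/2}$ because $m\ge2$. Hence $\Delta(x,x')\le2\eta+4s/\kappa$, and Theorem 2 applies. ∎

### Proof of Theorem 4

Put $L=\log n$. Constants $c,C$ depend only on $m$, and $n$ is large. The hypothesis $h\ge1$ forces $n\le N/2$.

#### Case 1: $\eta>n^{-1/m}$

Here $h\le\sqrt{2\eta}\,N/(nL^{16})$. Take $K=1$, $\mu_1=\sigma$, $r_{11}>\pi$ and $q_{11}=1/2$. The graph is Erdős–Rényi with $p=1-\eta/2$, and positions carry no information.

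Put $M=N-n$. The second model has $N+h$ vertices and edge probability $p'=pM/(M+h)$. Since $p-p'\le h/M\le\eta/2$, it arises from an admissible value of $q_{11}$. Both models satisfy (G1)–(G3) for small $\kappa$.

The data consist of $\binom n2$ edge indicators and $n$ pendant degrees, all independent. For one edge indicator,
$$1-\mathrm{Aff}^2\le\frac{(p-p')^2}{p(1-p)}\le\frac{4h^2}{M^2\eta}.$$

Let $\pi$ and $\pi'$ be the mass functions of $\mathrm{Bin}(M,p)$ and $\mathrm{Bin}(M+h,p')$, and let $g=\sqrt{\pi/\pi'}$. The Efron–Stein inequality gives
$$1-\mathrm{Aff}(\pi,\pi')^2=\operatorname{Var}_{\pi'}g\le\sum_y\pi'(y)(M+h-y)\big(g(y+1)-g(y)\big)^2.$$
Put $\nu=M\eta/2\ge1$. The function $g$ vanishes above $M$, and for $y\le M$,
$$\frac{g(y+1)^2}{g(y)^2}=\frac{M-y}{M+h-y}\Big(1+\frac h\nu\Big).$$
Let $X\sim\mathrm{Bin}(M,1-p)$, which has mean $\nu$. The sum above equals
$$\mathbb E\Big(\sqrt{X(1+h/\nu)}-\sqrt{X+h}\Big)^2\le\frac{h^2}{\nu^2}\,\mathbb E\frac{(X-\nu)^2}{X+1}\le\frac{h^2}{\nu^2}\cdot\frac{\nu+1}\nu\le\frac{8h^2}{M^2\eta^2}.$$
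The middle inequality follows by writing $X-\nu=(X+1)-(\nu+1)$ and expanding. Since $n\eta\ge1$, the full data satisfy
$$\mathrm{TV}^2\le\frac{2n^2h^2}{M^2\eta}+\frac{8nh^2}{M^2\eta^2}\le\frac{10n^2h^2}{M^2\eta}=o(1).$$

#### Case 2: $\eta\le n^{-1/m}$

Put $b=N/(nL^{15})$. The hypothesis gives
$$1\le h\le b\,n^{-1/(2m)}.\tag{5}$$
We prove four lemmas and then construct the priors.

For a positive definite $n\times n$ matrix $\Sigma$, let $\mathcal N_\Sigma$ be the law on $\mathbb Z^n$ with mass proportional to $\exp(-\pi y^\top\Sigma^{-1}y)$. Write $\mathcal N_{b^2}$ for the corresponding law on $\mathbb Z$. The first lemma is a rank-one form of discrete Gaussian convolution; compare [22].

**Lemma 7.** *Let $Z\sim\mathcal N_\Sigma$ and $g\sim\mathcal N_{b^2}$ be independent, and let $u\in\mathbb Z^n$. If $\tau=u^\top\Sigma^{-1}u+b^{-2}\le1$, then the law of $Z+gu$ is within $Ce^{-\pi/\tau}$ of $\mathcal N_{\Sigma+b^2uu^\top}$ in total variation.*

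*Proof.* With $j_y=u^\top\Sigma^{-1}y/\tau$, the Sherman–Morrison formula gives
$$(y-ju)^\top\Sigma^{-1}(y-ju)+j^2/b^2=y^\top(\Sigma+b^2uu^\top)^{-1}y+\tau(j-j_y)^2.$$
By Poisson summation, $\sqrt\tau\sum_{j\in\mathbb Z}e^{-\pi\tau(j-j_y)^2}$ is within $3e^{-\pi/\tau}$ of one, for every $y$. So the two mass functions are proportional up to this relative error. ∎

Let $x_1,\dots,x_n$ be independent uniform points of $\mathbb S^m$, called *sensors*. Let $\theta_{ij}\in[0,\pi/2]$ be the angle between the lines through $x_i$ and $x_j$, and put $\rho_i=\min_{j\ne i}\theta_{ij}$.

The *scales* are $s_j=2^{j-J}n^{-1/m}$ for $1\le j\le J$, where $J$ is the least integer for which $s_1\le1/(nL^4)$. Thus $J\le2L$ and $s_1\ge1/(2nL^4)$.

**Lemma 8.** *With probability $1-o(1)$, the sensors satisfy:*

- *(a) $\rho_i\ge1/(nL)$ for all $i$;*
- *(b) $\sum_{j\ne i}1/\theta_{ij}\le nL^3$ for all $i$;*
- *(c) for every scale $s$ and every $z\in\mathbb S^m$,*
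$$\sum_{i:\,|\langle x_i,z\rangle|\le s}\frac1{\min\{\rho_i,s\}}\le nL^8.$$

*Proof.* We have $\Pr[\theta_{ij}\le\rho\mid x_i]\le C\rho^m$. Since $m\ge2$, a union bound gives (a).

We use the Chernoff bound in the following form. A sum of independent $[0,1]$-valued variables reaches $t$ with probability at most $2^{-t}$, whenever $t$ is at least six times its mean. Given $x_i$, the variables $\min\{1/\theta_{ij},nL\}$ are independent with bounded mean. Divide them by $nL$ and take $t=L^2$. Together with (a), this gives (b).

For (c), fix a scale $s$ and a point $z_0$ of an $s_1$-net of polynomial size. Let $H=\{x:|\langle x,z_0\rangle|\le3s\}$, so that $cs\le\sigma(H)\le Cs$. Except with probability $2^{-L^2}$, the band $H$ contains at most $n_H=(ns+1)L^2$ sensors. Condition on which sensors these are. They are independent and uniform on $H$.

Fix a scale $\rho\le s$ and expose these sensors in increasing order of index. Each lies within angle $\rho$ of the line through an earlier one with conditional probability at most
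$$Cn_H\rho^m/s\le Cn_H\rho s^{m-2}.$$
By binomial domination, this happens at most $(n_H^2\rho s^{m-2}+1)L^2$ times, except with probability $2^{-L^2}$. The same holds for the decreasing order. Take a union bound over $z_0$, $s$ and $\rho$.

Now let $z$ be within $s_1$ of $z_0$. If $|\langle x_i,z\rangle|\le s$ and $\rho_i\le\rho$, then $x_i$ and its nearest sensor both lie in $H$. So $i$ is counted in one of the two orders. By (a), every $\rho_i$ exceeds $s_1$. Grouping the terms with $\rho/2<\rho_i\le\rho$ bounds the sum in (c) by
$$\frac{n_H}s+4L^2\sum_{\text{scales }\rho\le s}\Big(n_H^2s^{m-2}+\frac1\rho\Big).$$
Since $s^m\le1/n$, we have $n_H^2s^{m-2}\le4nL^4$. Also $1/\rho\le2nL^4$. The total is at most $CnL^7\le nL^8$. ∎

Fix sensors satisfying (a)–(c), and put $\phi(z)=(1\{\langle x_i,z\rangle>0\})_{i\le n}$. A *dipole of length $s$* is a uniformly random ordered pair $(z,z')$ with $\theta(z,z')=s$. Its *vector* is $u=\phi(z)-\phi(z')$, and we put $\Gamma_s=\mathbb E[uu^\top]$. Note that
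$$u_i\ne0\quad\Longrightarrow\quad|\langle x_i,z\rangle|\le s.\tag{6}$$

**Lemma 9.** *For every scale $s$,*
$$\Gamma_{2s}\preceq16\,\Gamma_s,\qquad\Gamma_s\succeq\frac cL\operatorname{diag}\big(\min\{\rho_i,s\}\big).$$
*Moreover, the vector of any dipole of length $s$ satisfies $u^\top\Gamma_s^{-1}u\le nL^{10}$.*

*Proof.* Because $m\ge2$, any two points at distance at most $2s$ are at distance exactly $s$ from some third point. Two points at distance $\vartheta$ are therefore joined by at most $\vartheta/s+2$ steps of length $s$. Apply a uniformly random rotation to such a path. The dipole vectors of the steps add up to that of the endpoints, so the Cauchy–Schwarz inequality gives
$$\Gamma_\vartheta\preceq(\vartheta/s+2)^2\,\Gamma_s.\tag{7}$$
Taking $\vartheta=2s$ proves the first claim.

Let $\zeta,\zeta''$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$, and put $\zeta'=e^{-s^2}\zeta+\sqrt{1-e^{-2s^2}}\,\zeta''$. The angle $\vartheta$ between $\zeta$ and $\zeta'$ is at most $Cs\|\zeta''\|/\|\zeta\|$. Since $m+1\ge3$, this gives $\mathbb E\vartheta^2\le Cs^2$. Given $\vartheta$, the two directions form a dipole of length $\vartheta$. By (7), the matrix $\Gamma=\mathbb E\,\Gamma_\vartheta$ satisfies $\Gamma\preceq C\Gamma_s$.

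Two standard normal variables with correlation $r$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin r$. Therefore
$$\Gamma_{ij}=\frac{\arcsin\langle x_i,x_j\rangle-\arcsin\big(e^{-s^2}\langle x_i,x_j\rangle\big)}\pi=\sum_{\ell\text{ odd}}c_\ell\,(1-e^{-\ell s^2})\,\langle x_i,x_j\rangle^\ell,$$
where $c_\ell\ge c\ell^{-3/2}$ and $\sum_\ell c_\ell=1/2$.

We bound this series term by term, as is done for neural network kernels [21]. Each matrix $\Psi_\ell=(\langle x_i,x_j\rangle^\ell)_{ij}$ is positive semidefinite. Let $I_\ell$ be the set of $i$ with $\ell\ge L^2/\min\{\rho_i,s\}^2$. In a row or column indexed by $I_\ell$, the off-diagonal entries have absolute value at most $\cos^\ell\rho_i\le e^{-L^2/2}$. The principal submatrix on the other indices is positive semidefinite. Hence
$$\Psi_\ell\succeq\operatorname{diag}(1\{i\in I_\ell\})-ne^{-L^2/2}I.$$
If $I_\ell$ is nonempty, then $1-e^{-\ell s^2}\ge1/2$. Summing over $\ell$ gives
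$$\Gamma\succeq\frac cL\operatorname{diag}\big(\min\{\rho_i,s\}\big)-ne^{-L^2/2}I.$$
The last term is negligible because $\min\{\rho_i,s\}\ge s_1$. This proves the second claim. The third follows from it, together with (6) and (c). ∎

For the rest of the proof, put $k=\lceil nL^{12}\rceil$.

**Lemma 10.** *Draw $k$ independent dipoles at each scale, with vectors $u_a$. With probability $1-o(1)$ over these dipoles, the following holds. If the $g_a\sim\mathcal N_{b^2}$ are independent and $Z=\sum_ag_au_a$, then $\mathrm{TV}(Z,Z+y)=o(1)$, uniformly over $y\in\mathbb Z^n$ with $\|y\|_\infty\le h$.*

*Proof.* For a dipole of length $s_1$, we have $\Pr[u_i\ne0]=s_1/\pi$. If $u_i$ and $u_j$ are both nonzero, (6) confines two orthogonal coordinates of $z$ to intervals about zero, of lengths $2s_1$ and $Cs_1/\theta_{ij}$. This has probability at most $Cs_1^2/\theta_{ij}$. Writing $\mathbf e_i$ for the coordinate vectors, (b) gives
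$$\Pr[u=\pm\mathbf e_i]\ge s_1/\pi-Cs_1^2nL^3\ge s_1/(2\pi).$$
Since $ks_1\ge L^8/2$, with probability $1-o(1)$ every $\mathbf e_i$ occurs, up to sign, at the first scale.

Next we use the matrix Chernoff bound [23, Theorem 1.1]. For $k$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $\Lambda$, the sum dominates $kI/2$ except with probability $ne^{-k/(8\Lambda)}$. Apply this to $\Gamma_s^{-1/2}uu^\top\Gamma_s^{-1/2}$ with $\Lambda=nL^{10}$. With probability $1-o(1)$,
$$\sum_{a\text{ at scale }s}u_au_a^\top\succeq\frac k2\,\Gamma_s\qquad\text{for every scale }s.\tag{8}$$

Now build $Z$ one term at a time, in order of increasing scale. Begin with $n$ dipoles whose vectors are $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. Their contribution has law exactly $\mathcal N_{b^2I}$. Apply Lemma 7 to each further term, where $\Sigma$ is the sum of $b^2u_au_a^\top$ over the terms already added.

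- At the first scale, (6) and (c) give $\|u\|^2\le s_1nL^8\le L^4$. So $\tau\le2L^4/b^2$.
- Once scale $s$ is complete, (8) and Lemma 9 give $\Sigma\succeq(b^2k/32)\Gamma_{2s}$. Each vector at scale $2s$ then has $u^\top\Sigma^{-1}u\le32nL^{10}/(b^2k)\le b^{-2}$. So $\tau\le2/b^2$.

By (5), $b\ge n^{1/(2m)}$. The accumulated error in total variation is therefore at most $CJk\,e^{-b^2/L^4}=o(1)$. Thus $Z$ is within $o(1)$ of some $\mathcal N_\Sigma$ with $\Sigma\succeq(b^2k/2)\Gamma_{s_J}$.

Averaging (c) over uniform $z$ at the scale $s_J=n^{-1/m}$ gives $\sum_i1/\min\{\rho_i,s_J\}\le Cn^{1+1/m}L^8$. By Lemma 9 and (5),
$$y^\top\Sigma^{-1}y\le\frac{CLh^2}{b^2k}\,n^{1+1/m}L^8\le\frac C{L^3}.$$
The law $\mathcal N_\Sigma$ has mean zero, so its Kullback–Leibler divergence from its translate by $y\in\mathbb Z^n$ is exactly $\pi y^\top\Sigma^{-1}y$. Pinsker's inequality completes the proof. ∎

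**The priors.** Take $K=2$, $r_{11}=r_{22}=0$, $r_{12}=\pi/2$ and all $q_{ij}=0$. Noise then deletes each edge independently with probability $\eta$. The noisy data can be simulated from the noise-free data by thinning $G(W)$ and the pendant degrees. It is therefore enough to compare the noise-free data.

Let $N_1=\lfloor N/2\rfloor$ and $\mu_1=\sigma$. Type 2 has $N-N_1$ *original* vertices under both priors, and $h$ *extra* vertices under the second. Draw $3k$ independent dipoles $(z_a,z_a')$ at each scale, and independent $\pi_a\sim\mathrm{Uniform}[0,1]$. Under both priors, put
$$\mu_2=\frac12\sigma+\frac1{6Jk}\sum_a\big(\pi_a\delta_{z_a}+(1-\pi_a)\delta_{z_a'}\big).$$

For small $\kappa$, conditions (G1), (G3) and the first half of (G2) are immediate. For the shell condition, note that $(N+h)^{-1/2}\ge1/(2n)$. Every shell of width $s\in[1/(2n),\pi]$ lies in one of polynomially many fixed shells, of width at most $5s$. The $z_a$ are independent and uniform, as are the $z_a'$, and $Jks\ge L^{12}/2$. By the Chernoff bound, with probability $1-o(1)$ all such shells have $\mu_2$-mass at most $Cs$. Conditioning the priors on this event puts them on the required classes and changes the laws of the data by $o(1)$. We may therefore work with the unconditioned priors.

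**Reduction to a shift.** Generate the extra vertices in both experiments. The second sample contains one of them with probability at most $hn/N=o(1)$. So we may use the same sample of original vertices in both.

Let the sensors be the positions of the sampled type-1 vertices, padded with independent uniform points to make $n$ in all. Put
$$Y=\sum\phi(x_v)\ \text{ over unsampled original type-2 vertices},\qquad y=\sum\phi(x_v)\ \text{ over extra vertices}.$$
Then $\|y\|_\infty\le h$. The first data set is a function of $Y$, the sample with its positions, and the positions of all type-1 vertices. The second is the same function with $Y+y$ in place of $Y$.

**Extracting the Gaussian part.** Generate each type-2 position by first choosing the background $\sigma$ or a dipole index $a$, and then a point. The first choices are independent of the sensors, the dipole locations and the $\pi_a$.

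Let $O_a$ be the number of original vertices that choose $a$. It is binomial with mean at least $N/(12Jk)\ge8bL$. So with probability $1-o(1)$, all $O_a\ge4bL$.

Call $a$ *untouched* if no sampled or extra vertex chose it. Since $h\le N/n\le n$, at most $2n$ indices are touched. Condition on all first choices and integrate out $\pi_a$. For untouched $a$, the numbers of vertices at $z_a$ are then independent and uniform on $\{0,\dots,O_a\}$.

Let $\tilde g_a$ have law $\mathcal N_{b^2}$ conditioned on $|\tilde g_a|\le bL$. Let $I_a$ be independent of it and uniform on $\{\lfloor bL\rfloor,\dots,O_a-\lfloor bL\rfloor\}$. The sum $I_a+\tilde g_a$ lies in $\{0,\dots,O_a\}$ and takes each value with probability at most $2/(O_a+1)$. So the uniform law is an equal mixture of the law of $I_a+\tilde g_a$ and some other law. Choose between the two by independent fair coins.

With probability $1-o(1)$, each scale has at least $k$ untouched indices that use the first law. Call the first $k$ of them *active*. This selection is independent of the sensors and the dipole locations.

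Let $\mathcal F$ record the sample, the sensors, the dipole locations, all first choices, the coins and the $I_a$. Let it also record the position of every vertex that did not choose an active index. It does not record the $\pi_a$. Then $y$ is $\mathcal F$-measurable, and
$$Y=(\mathcal F\text{-measurable vector})+\sum_{a\text{ active}}\tilde g_au_a,$$
where the $\tilde g_a$ are independent given $\mathcal F$.

Removing the truncation of the $\tilde g_a$ costs $O(Jke^{-L^2})=o(1)$ in total variation. By Lemmas 8 and 10, the laws of $(\mathcal F,Y)$ and $(\mathcal F,Y+y)$ are within $o(1)$. The data and the sampled positions are the same function of these pairs, and the radii agree under the two priors. ∎

### Proof of Corollary 5

Part 1 is Theorem 3 with $h=1/2$.

For part 2, a smaller sample can be simulated from a larger one. So we may take $n$ to be the integer part of the stated bound, and then $n\ge\sqrt N$. Either $n\le2N\sqrt\eta/(\log N)^{17}$ or $n\le2N^{2m/(2m+1)}/(\log N)^{17}$. In both cases
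$$\frac Nn\sqrt{\eta+n^{-1/m}}\ge\tfrac12(\log N)^{17}\ge(\log n)^{16}.$$
Theorem 4 therefore applies with $h=1$. ∎

### Proof of Corollary 6

The indicators of a family of finite VC dimension are totally bounded in $L^1$ of any probability measure [11]. Apply this to $\bar\mu=\frac1K\sum_i\mu_i$, and note that $\mu\le K\bar\mu$. For every $\varepsilon>0$, each $\Omega_i$ then has a finite partition with $\Delta\le\varepsilon$ on each cell. After discarding null cells, the models have $(\alpha(\varepsilon),\varepsilon)$-twins, where $\alpha(\varepsilon)>0$ does not depend on $N$.

Let $\varepsilon\to0$ so slowly that $\min\{\alpha(\varepsilon),\varepsilon\}\ge N^{-1/2}$ for large $N$, and put $n=\lceil\varepsilon^{1/4}N\rceil$. Then $N^{7/8}\le n=o(N)$, so the hypotheses of Theorem 2 hold. With $h=1/2$, it bounds the failure probability by $O(\sqrt\varepsilon)=o(1)$. ∎
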